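# Comparing Two True Reliabilities: Minimax Rates and Permutation Tests for Bounded, Locally Independent Items

Claude

*Autonomous unpublished manuscript*

## Abstract

A comparison of two alpha coefficients is a comparison of two lower bounds. We determine how accurately the reliabilities themselves can be compared after a single administration. Items are assumed to be bounded and locally independent, and no factor model is specified. Let there be $n$ examinees, $k$ items and at most $r\ge2$ linear dimensions of true scores. Suppose that the mean error variance of the items and the variance of the mean score are bounded away from zero.

For fixed items, the minimax error in the logarithm of one minus the reliability is of order $\min\{1,\ n^{-1/2}+r/k+r/(n\log n)\}$. For items sampled from a pool, the minimax error in the corresponding pool parameter is of order $\min\{1,\ m^{-1/2}+r/(m\log m)\}$, where $m=\min(n,k)$. Reliability can thus be estimated consistently with more latent dimensions than examinees and, for sampled items, with more dimensions than items as well. Both rates are attained in polynomial time without knowledge of $r$.

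For fixed items with $r=o(\min\{k/\sqrt n,\sqrt n\log n\})$, comparable group sizes and nondegenerate limit variances, we obtain an asymptotically exact test for the equality of two true reliabilities. For equal test lengths, its permutation version is also exact under exchangeability.

## 1. Introduction

The reliability $\rho$ of a test score is the share of its variance that is not due to measurement error (Lord & Novick, 1968). Most tests are given only once, so the errors cannot be isolated by repetition. It is therefore customary to report a lower bound for $\rho$, usually coefficient alpha (Guttman, 1945; Cronbach, 1951). See Sijtsma (2009) for a critique.

Pauly, Umlauft and Ünlü (2016) developed asymptotically distribution-free permutation and bootstrap tests for the equality of two alpha coefficients. They caution that equal alphas neither imply nor follow from equal reliabilities. Long tests do not remove this difficulty. In a one-factor model with a standardized factor,
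$$\frac{1-\alpha_C}{1-\rho}=1+\frac{\text{sample variance of the loadings}}{\text{mean error variance of the items}}$$
at every test length. Alpha can therefore put two tests in the wrong order however many examinees and items there are.

Some restriction on the true scores is needed to do better, because any data set can be explained without measurement error. At the population level, Guttman (1956) showed that regressing each item on the others recovers the communalities in the limit when the number $r$ of factors is small relative to the number $k$ of items. With a finite number $n$ of examinees, the position is less clear. The greatest lower bound of Jackson and Agunwamba (1977) has a serious sampling bias (Shapiro & Ten Berge, 2000). Factor-analytic and denoising methods recover error variances by fitting the latent structure (Bai & Li, 2012; Chatterjee, 2015; Passemier et al., 2017; Zhang et al., 2022). They need fewer dimensions than examinees and fewer dimensions than items.

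We show that the latent structure need not be recoverable, and we find the exact limit. Take bounded, locally independent items with error and total variances bounded away from zero, and let $n,k\to\infty$. Uniformly consistent estimation of $1-\rho$, in relative terms, is possible if and only if
$$r=o\big(\min\{k,\ n\log n\}\big)\qquad\text{for fixed items},$$
$$r=o\big(\min\{k\log k,\ n\log n\}\big)\qquad\text{for sampled items}.$$
These thresholds follow from upper and lower bounds that match up to constants for all $n,k\ge4$ and $r\ge2$. The upper bounds also cover true scores of unlimited dimension, through their spectrum. For fixed items with sufficiently simple true scores, the estimator is asymptotically equivalent to one that observes the errors. This gives a test of the kind proposed by Pauly et al. (2016), with true reliability in place of alpha.

Several ingredients come from earlier work. The gain of a logarithm is known from the estimation of unseen species (Valiant & Valiant, 2011; Orlitsky et al., 2016). Our use of Chebyshev polynomials and moment matching follows Wu and Yang (2019). Kong and Valiant (2017, 2018) estimate spectra and regression noise from small samples through unbiased estimates of matrix polynomials, and Chun et al. (2024) estimate spectral moments when both rows and columns are sampled. The closest result is that of Kong and Valiant (2018). For an unknown covariance matrix it assumes linearly transformed independent coordinates, and its error is proportional to the largest eigenvalue. Here the latent distribution is arbitrary and its leading eigenvalues are large. We remove these first, while keeping control of the unequal error variances. For sampled items the removal uses a skeleton approximation (Owen & Perry, 2009; Chiu & Demanet, 2013). The permutation argument follows Janssen (1997) and Chung and Romano (2013).

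Section 2 describes the model and Section 3 the estimators. Section 4 gives the minimax rates, Section 5 the two-sample tests, and Section 6 concludes. All proofs are in the appendix.

## 2. Statistical Model

**Fixed items.** The pairs $(\xi_b,X_b)$, $b=1,\dots,n$, are independent and identically distributed. The latent variable $\xi_b$ takes values in an arbitrary standard Borel space. Given $\xi_b$, the observed scores $X_{b1},\dots,X_{bk}\in[-1,1]$ are independent. The true scores and errors are $\tau_b=\mathbb E(X_b\mid\xi_b)$ and $\varepsilon_b=X_b-\tau_b$. Error distributions may depend on both the item and the examinee. With $\bar X_b=k^{-1}\sum_iX_{bi}$, put
$$e=\frac1k\sum_{i=1}^k\mathbb E\varepsilon_{1i}^2,\qquad v=\operatorname{var}(\bar X_1),\qquad\theta=\log\frac ev.$$
The reliability of the sum score is $\rho=1-e/(kv)$, so $\theta=\log\{k(1-\rho)\}$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $G=\mathbb E(\tau_1\tau_1')/k$.

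**Sampled items.** As in generalizability theory (Cronbach et al., 1963), the items may be drawn from a pool. They then have i.i.d. latent characteristics $\eta_i$, also standard Borel and independent of the $\xi_b$. Given all latent variables, the scores $X_{bi}\in[-1,1]$ are independent. The law of $X_{bi}$ depends only on $(\xi_b,\eta_i)$ and has mean $f(\xi_b,\eta_i)$. The pool parameters are
$$e=\mathbb E\{X_{11}-f(\xi_1,\eta_1)\}^2,\qquad v=\operatorname{var}\{\mathbb E(X_{11}\mid\xi_1)\},\qquad\theta=\log\frac ev.$$
The values of $e$ and $v$ for the form actually drawn differ from these by $O_P(k^{-1/2})$. When both are bounded away from zero, that form therefore has $\log\{k(1-\rho)\}=\theta+O_P(k^{-1/2})$. In this design the $\lambda_j$ are the squared singular values of the integral operator with kernel $f$.

**Latent complexity.** In either design, the *dimension* is the number of nonzero $\lambda_j$. A finer measure is
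$$\Delta(a)=\sum_j\min(\lambda_j,a),\qquad a>0.$$
Dimension at most $r$ gives $\Delta(a)\le ra$. A linear model with $d$ factors and arbitrary item means has dimension at most $d+1$. Nonlinear models may have large dimension and still have small $\Delta$. For example, let $\xi\in[0,1]^d$, and let the item response functions have a common Lipschitz constant. Cutting the cube into $J$ cells gives $\Delta(a)\le Ja+O(J^{-2/d})$, and hence $\Delta(a)=O(a^{2/(2+d)})$.

## 3. Proposed Estimation Approaches

We estimate $v$ by the empirical variance $\hat v$ of the $\bar X_b$. Its mean absolute error is $O(n^{-1/2})$ for fixed items and $O(n^{-1/2}+k^{-1/2})$ for sampled items. The difficult quantity is $e$.

Both procedures use the Chebyshev polynomial $T_M$. For $M\ge2$ and $\gamma>0$, define
$$R(\lambda)=\frac{\gamma}{2M^2}\Big\{1-T_M\Big(1-\frac{2\lambda}{\gamma}\Big)\Big\},\qquad p(\lambda)=\frac{\lambda-R(\lambda)}{\lambda^2}=\sum_{j=0}^{M-2}\beta_j\lambda^j.\tag{1}$$
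Since $R(0)=0$ and $R'(0)=1$, the function $p$ is indeed a polynomial.

### 3.1 Procedure for Fixed Items

Write $x_b=X_b/\sqrt k$ and set
$$\ell=\frac{60\log n}{n},\qquad M=\max\Big\{2,\Big\lfloor\frac{\log n}{10}\Big\rfloor\Big\},\tag{2}$$
$$\Lambda=8\Big(\frac1k+\ell\Big),\qquad c=\frac1k+\frac{12\Lambda}{M^2},\qquad\gamma=3\Lambda+c.$$

1. Divide the examinees into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $\hat K$ be the average of $x_bx_b'$ over the first half. Let $P$ project onto its eigenvectors with eigenvalues above $\Lambda$. For the second half put $y_b=(I-P)x_b$.
2. Assign each item to a set $A$ or to its complement $B$ by independent fair coins.
3. From the second half take $M$ disjoint blocks of the largest possible common size, numbered $0,\dots,M-1$. In block $l$, let $\hat\Gamma_l$ be the average of $y_{b,A}y_{b,B}'$, and let $\hat V_l$ be the average of $y_{b,B}y_{b,B}'+cI$. Compute
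$$H(A,B)=\sum_{j=0}^{M-2}\beta_j\operatorname{tr}\big(\hat\Gamma_0\hat V_1\cdots\hat V_j\hat\Gamma_{M-1}'\big),$$
which is zero if $A$ or $B$ is empty. Compute $H(B,A)$ likewise.
4. Subtract $H(A,B)+H(B,A)$ from the average of $|y_b|^2$ over the second half. Truncate the result to $[0,4]$.
5. Repeat with the halves interchanged. Let $\hat e$ be the mean of the two results, weighted by the numbers of examinees used in step 4.

Step 1 removes the strong dimensions. Step 3 estimates how much of the remainder in one half of the test could be predicted from the other half, without fitting that regression. The benchmark is the unobservable average $\bar e=(nk)^{-1}\sum_{b,i}\varepsilon_{bi}^2$.

**Theorem 1.** *There is an absolute constant $C$ such that, in every fixed-item model of Section 2 with $n,k\ge4$,*
$$\mathbb E|\hat e-\bar e|\le C\{\Delta(a)+a+n^{-0.55}\},\qquad a=\frac1k+\frac1{n\log n}.$$

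### 3.2 Procedure for Sampled Items

Put $m=\min(n,k)$. Define $\ell$ and $M$ by (2) with $m$ in place of $n$, and take $\gamma=400\ell$ in (1).

1. Keep $m$ examinees and $m$ items. Call the first $m_0=\lceil m/2\rceil$ of each *anchors*. Let $Y$ be the matrix of anchor examinees by anchor items, divided by $m_0$. Set its singular values not exceeding $4\sqrt\ell$ to zero, and let $Y^\flat$ be the Moore–Penrose inverse of the result.
2. For each other examinee $b$, let $x_b$ be the vector of scores on the anchor items, divided by $\sqrt{m_0}$. For each other item $i$, let $w_i$ be the vector of scores of the anchor examinees, divided by $\sqrt{m_0}$. Put $W_{bi}=X_{bi}-x_b'Y^\flat w_i$.
3. Form $M$ disjoint blocks of these examinees and $M$ disjoint blocks of these items, of the largest possible common size. For $2\le j\le M$, let $H_j$ be the average of
$$W_{b_1i_1}W_{b_2i_1}W_{b_2i_2}W_{b_3i_2}\cdots W_{b_ji_j}W_{b_1i_j},\tag{3}$$
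the product around the cycle $b_1,i_1,\dots,b_j,i_j$. Here $b_l$ and $i_l$ range over the $l$th blocks.
4. Let $\hat e$ be the average of all $W_{bi}^2$ minus $\sum_{j=2}^M\beta_{j-2}H_j$, truncated to $[0,1]$.

Each $H_j$ is a normalized trace of a product of $2j$ matrices. Both procedures thus take polynomial time.

**Theorem 2.** *There is an absolute constant $C$ such that, in every sampled-item model of Section 2 with $m\ge4$,*
$$\mathbb E|\hat e-e|\le C\{\Delta(a)+m^{-1/2}\},\qquad a=\frac1{m\log m}.$$

## 4. Minimax Rates

Fix $v_0\in(0,1/8]$. In either design, let $\mathcal P_r$ consist of the models of Section 2 with dimension at most $r$ and $e,v\ge v_0$. From now on, raise $\hat e$ and $\hat v$ to $v_0/2$ if they are smaller, and put $\hat\theta=\log(\hat e/\hat v)$. Define
$$\mathcal R=\begin{cases}\min\Big\{1,\ \dfrac1{\sqrt n}+\dfrac rk+\dfrac r{n\log n}\Big\}&\text{for fixed items},\\[2ex]\min\Big\{1,\ \dfrac1{\sqrt m}+\dfrac r{m\log m}\Big\}&\text{for sampled items}.\end{cases}$$

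**Theorem 3.** *Let $n,k\ge4$ and $r\ge2$. There are constants $c_0,C>0$, depending only on $v_0$, for which the following hold in both designs.*

*(a) With the infimum taken over all estimators,*
$$c_0\mathcal R\le\inf_{\tilde\theta}\sup_{\mathcal P_r}\mathbb E|\tilde\theta-\theta|\le\sup_{\mathcal P_r}\mathbb E|\hat\theta-\theta|\le C\mathcal R.$$

*(b) For two independent groups, each with its own $(n,k,r)$, the minimax error for $\theta_2-\theta_1$ lies between $c_0(\mathcal R_1+\mathcal R_2)$ and $C(\mathcal R_1+\mathcal R_2)$.*

*(c) Suppose that both groups have the same $(n,k,r)$. Every test of $\theta_1\ge\theta_2$ with level $\alpha$ on $\mathcal P_r\times\mathcal P_r$ has power at most $\alpha+1/2$ at some pair in this class with $\theta_2-\theta_1\ge c_0\mathcal R$.*

By Markov's inequality, a test based on $\hat\theta_2-\hat\theta_1$ detects differences of a sufficiently large multiple of $\mathcal R_1+\mathcal R_2$, with any prescribed error probabilities. Part (c) therefore gives the correct order of separation. For fixed items and equal lengths, its null hypothesis is $\rho_1\le\rho_2$. All lower bounds hold already for five-point items.

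The term $r/k$ comes from dimensions specific to single items. The term $r/(n\log n)$ comes from rare types of examinees: the responses of a type that occurs once cannot be told from guessing. The total weight of such types can nevertheless be inferred from types that occur a few times. Sampling the items makes the same inference possible for rare types of items, which is why $k$ becomes $k\log k$.

## 5. Testing the Equality of Two Reliabilities

Consider two independent groups with fixed items. They have sizes $n_1,n_2$ and lengths $k_1,k_2$, and $N=n_1+n_2$. The hypothesis $H_0:\rho_1=\rho_2$ says that
$$\Theta=\log\frac{1-\rho_2}{1-\rho_1}=\theta_2-\theta_1+\log\frac{k_1}{k_2}$$
is zero. Let $\hat\Theta$ be its plug-in estimate. Within a group, define
$$\varphi_b=\frac{|\varepsilon_b|^2}{ke}-\frac{(\bar X_b-\mathbb E\bar X_b)^2}{v},\qquad\hat\varphi_b=\frac{|y_b|^2}{\hat e}-\frac{(\bar X_b-\bar X_\cdot)^2}{\hat v}.$$
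Here $y_b$ comes from Section 3.1 and $\bar X_\cdot$ is the group mean. Let $\hat\sigma_g^2$ be the average of $\hat\varphi_b^2$ in group $g$, and put
$$\hat\sigma^2=\frac{n_2}N\hat\sigma_1^2+\frac{n_1}N\hat\sigma_2^2,\qquad T=\sqrt{\frac{n_1n_2}N}\,\frac{\hat\Theta}{\hat\sigma},$$
with $T=0$ if $\hat\sigma=0$. The asymptotic test compares $T$ with normal quantiles. If $k_1=k_2$, the permutation test recomputes $T$ over all orderings of the pooled response vectors, with the item splits held fixed. It randomizes at the critical value in the usual way.

**Theorem 4.** *Consider a sequence of fixed-item models with $N\to\infty$ and $n_1/N$ bounded away from $0$ and $1$. In both groups assume that $e_g,v_g\ge v_0$, that $\operatorname{var}(\varphi)$ is bounded away from zero, and that*
$$\sqrt N\{\Delta_g(a_g)+a_g\}\to0,\qquad a_g=\frac1{k_g}+\frac1{n_g\log n_g}.\tag{4}$$

*(a) The estimate $\hat\Theta$ differs by $o_P(N^{-1/2})$ from the estimate that uses the unobserved $\bar e_1,\bar e_2$. Moreover, $\sqrt{n_1n_2/N}\,(\hat\Theta-\Theta)/\hat\sigma$ is asymptotically standard normal.*

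*(b) Suppose also that $k_1=k_2$, and that $\operatorname{var}(\varphi)$ is bounded away from zero in the mixture of the two populations with weights $n_g/N$. Then the permutation distribution of $T$ converges in probability to the standard normal law.*

Under these conditions both tests are asymptotically exact under $H_0$, and both have the local power of the test that observes the errors. The permutation test is, in addition, exact at every sample size when the two response distributions coincide.

On $\mathcal P_r$, condition (4) holds if $r=o(\min\{k/\sqrt n,\sqrt n\log n\})$. If instead $r$ is of larger order than this minimum, Theorem 3 rules out uniform detection at the rate $n^{-1/2}$.

## 6. Conclusion

For bounded, locally independent items, two true reliabilities can be compared after one administration without choosing a factor model. We have found the optimal order of accuracy as a function of the numbers of examinees, items and latent dimensions. The dimension may exceed the number of examinees by almost a logarithmic factor. If the items are sampled, it may exceed their number in the same way.

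The results concern rates and limit distributions. The tuning constants were chosen for the proofs and are far too conservative for direct use with small samples. We report no simulations. The asymptotically exact tests require fixed items with $k/\sqrt n\to\infty$. Practical tuning, limit distributions for sampled items, and unbounded or correlated errors remain to be studied.

## A. Mathematical Appendix

We write $|\cdot|$ for the norm of a vector, and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_F$ for the operator, trace and Frobenius norms. A scalar added to an operator multiplies the identity. The constant $C$ may change from line to line.

### Preliminaries

For a positive trace-class operator $K$, let $\Delta_K(a)=\sum_j\min\{\lambda_j(K),a\}$. This is the minimum of $a\operatorname{rank}P+\operatorname{tr}(I-P)K$ over finite-rank orthogonal projections $P$. Consequently
$$\mathbb E\Delta_K(a)\le\Delta_{\mathbb EK}(a),\qquad\Delta_K(ta)\le\max(1,t)\Delta_K(a).\tag{5}$$

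**Lemma 1.** *The polynomials (1) satisfy $0\le R(\lambda)\le\min(\lambda,\gamma/M^2)$ on $[0,\gamma]$, and $\sum_j|\beta_j|\gamma^{j+1}\le6^M/M^2$. If $\gamma/M^2\le c/2$, then $1/(\lambda+c)\le p(\lambda)\le1/\lambda$ on $[c,\gamma]$.*

*Proof.* The first claim follows from $|T_M|\le1$ and $|T_M'|\le M^2$ on $[-1,1]$. All roots of $T_M(1-2x)$ are positive, so its coefficients alternate in sign. Their absolute values therefore sum to $T_M(3)\le6^M$, which gives the second claim. Finally, $p(\lambda)\ge(\lambda-c/2)/\lambda^2\ge1/(\lambda+c)$ for $\lambda\in[c,\gamma]$. ∎

**Lemma 2.** *Let $n\ge4$ and $\ell=60(\log n)/n$. Let $\hat K$ be the empirical second moment of $n_0\ge n/3$ i.i.d. vectors in the unit ball of a separable Hilbert space, and let $K=\mathbb E\hat K$. With probability at least $1-10/n$,*
$$K\preceq2\hat K+\ell\qquad\text{and}\qquad\hat K\preceq(3K+\ell)/2.$$

*Proof.* We use the intrinsic matrix Bernstein inequality (Tropp, 2015, Theorem 7.7.1). Let $Z_b$ be independent centered symmetric matrices with $\|Z_b\|\le h$ and $\sum\mathbb EZ_b^2\preceq V$. Then, for $t\ge\|V\|^{1/2}+h/3$,
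$$\Pr\Big\{\lambda_{\max}\Big(\sum Z_b\Big)\ge t\Big\}\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+ht/3}\Big).$$
In finite dimension, multiply the vectors by $(K+\ell)^{-1/2}$. The new vectors $z_b$ have $|z_b|^2\le1/\ell$. Their second moment $\tilde K$ has norm at most $1$ and trace at most $1/\ell$. Take $Z_b=\pm(z_bz_b'-\tilde K)/n_0$ and $h=1/(n_0\ell)$. Let $V$ be $h$ times the matrix obtained by raising the top eigenvalue of $\tilde K$ to $1$.

With $t=1/2$ we get $-(K+\ell)/2\preceq\hat K-K\preceq(K+\ell)/2$, except with probability at most $8(1+1/\ell)\exp(-n_0\ell/10)\le10/n$. The bound is free of the dimension, so the general case follows by restricting to increasing finite-dimensional subspaces. ∎

### Fixed Items: Proof of Theorem 1

Write $x=t+u$ with $t=\tau/\sqrt k$ and $u=\varepsilon/\sqrt k$. Then $|x|,|t|\le1$ and $|u|\le2$. Also $K=\mathbb Exx'=G+D$, where $D=\mathbb Euu'$ is diagonal with entries $d_i\le1/k$ and trace $e$. The tuning constants satisfy
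$$1/k\le c\le Ca,\quad\gamma/M^2\le c/2,\quad4a\le\Lambda\le Ca\log^2n,\quad9^M\le81n^{0.22}.$$
The block size $n'$ satisfies $n'\ge n/(6M)$ and $n'\gamma\ge1$. It suffices to compare the result of step 4 of the procedure with the average of $|u_b|^2$ over the second half. That average lies in $[0,4]$, so truncation can only reduce the distance.

**The projection.** Let $\hat G$ and $\hat D$ be the empirical second moments of $t$ and $u$ in the first half. Apply Lemma 2 to $x$ and to $u/2$. The event
$$\mathcal E=\{K\preceq2\hat K+\ell,\ \hat D\preceq\Lambda/4\}$$
has probability at least $1-20/n$, so its complement contributes $O(1/n)$ to the risk. From now on, condition on a first half in $\mathcal E$.

Put $\Pi=I-P$, $s=\operatorname{rank}P$ and $Q=\Pi K\Pi=\mathbb Eyy'$. Then
$$\|Q\|\le3\Lambda,\qquad Q_{ii}\le8/k.\tag{6}$$
The first bound follows from $\Pi\hat K\Pi\preceq\Lambda$. For the second, use $Q_{ii}\le2K_{ii}+2(PKP)_{ii}$ and $PKP\preceq3P\hat KP\preceq3\hat K$.

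Since $\hat K\preceq2\hat G+\Lambda/2$, at least $s$ eigenvalues of $\hat G$ exceed $\Lambda/4\ge a$. Hence $as\le\Delta_{\hat G}(a)$. The $j$th eigenvalue of $\Pi G\Pi$ is at most $\min(\lambda_j,3\Lambda)$. With
$$\mu=\operatorname{tr}(\Pi G\Pi)+\frac{s+1}k,$$
(5) therefore gives
$$\mathbb E(as\,\mathbf1_{\mathcal E})\le\Delta(a),\qquad\mathbb E(\mu\,\mathbf1_{\mathcal E})\le C\{\Delta(a)+a\}\log^2n.\tag{7}$$

**The bias.** For $h\ge1/k$ and $i\notin B$, define
$$g_h(i\mid B)=Q_{ii}-Q_{iB}(Q_{BB}+h)^{-1}Q_{Bi}.$$
We claim that every set $B$ satisfies
$$\sum_{i\in B}|g_h(i\mid B\setminus i)-d_i|\le18\{2hs+\Delta(h)\}.\tag{8}$$
Let $\alpha_i$ be the $i$th diagonal entry of $(Q_{BB}+h)^{-1}$. The Schur complement formula and (6) give $1/\alpha_i=g_h(i\mid B\setminus i)+h\le9h$. As $d_i+h\le2h$, the $i$th summand in (8) is at most $18h^2|\alpha_i-(d_i+h)^{-1}|$. The sum is thus at most
$$18h^2\big\|(Q_{BB}+h)^{-1}-(D_{BB}+h)^{-1}\big\|_1.$$
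Insert $(K_{BB}+h)^{-1}$ between the two inverses. Since $Q-K$ has rank at most $2s$, the first difference has trace norm at most $2s/h$. Put $F=D_{BB}+h$ and $\tilde G=F^{-1/2}G_{BB}F^{-1/2}$. Up to sign, the second difference is $F^{-1/2}\tilde G(I+\tilde G)^{-1}F^{-1/2}$. Because $\lambda_j(\tilde G)\le\lambda_j/h$, its trace is at most $\Delta(h)/h^2$. This proves (8).

In the random split, $B\setminus i$ is independent of the fair coin for item $i$. Hence
$$\mathbb E\sum_{i\in A}|g_h(i\mid B)-d_i|=\mathbb E\sum_{i\in B}|g_h(i\mid B\setminus i)-d_i|.\tag{9}$$
Now fix the split, and write $\Gamma=Q_{AB}$ and $V=Q_{BB}+c$. The blocks are independent, so $\mathbb EH(A,B)=\operatorname{tr}\{\Gamma p(V)\Gamma'\}$. The spectrum of $V$ lies in $[c,\gamma]$, and Lemma 1 gives
$$\sum_{i\in A}g_c(i\mid B)\le\operatorname{tr}Q_{AA}-\mathbb EH(A,B)\le\sum_{i\in A}g_{2c}(i\mid B).$$
Add the same statement with $A$ and $B$ interchanged. By (7)–(9), the conditional mean of the untruncated estimate differs from $e$ by at most $C\Delta(a)$ in expected absolute value on $\mathcal E$.

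**A quadratic form.** Let $\Omega$ be a random $k\times k$ matrix with zero diagonal, independent of a new examinee. Suppose that $\mathbb E|\Omega z|^2\le\kappa^2|z|^2$ for every fixed $z$. We claim that
$$\mathbb E(y'\Omega y)^2\le15\kappa^2\mu.\tag{10}$$
With $\tilde t=\Pi t$, write
$$y'\Omega y=\tilde t'\Omega y+(\Pi u)'\Omega\tilde t+u'\Pi\Omega\Pi u.$$
Averaging first over $\Omega$ bounds the second moments of the first two terms by $\kappa^2\mathbb E|\tilde t|^2$ and $4\kappa^2\mathbb E|\tilde t|^2$. Here $\mathbb E|\tilde t|^2=\operatorname{tr}\Pi G\Pi$.

For the third term, condition on $\Omega$ and $\xi$. The $u_i$ are then independent and centered, with second moments at most $1/k$ and fourth moments at most $4/k^2$. The conditional variance is therefore at most $4\|\Omega\|_F^2/k^2$, whose mean is at most $4\kappa^2/k$.

Let $D_\xi$ be the diagonal conditional covariance of $u$. As $\Omega$ has zero diagonal, the conditional mean of the third term is $\operatorname{tr}\{\Omega(\Pi D_\xi\Pi-D_\xi)\}$. The matrix in parentheses has rank at most $2s$ and norm at most $1/k$. Its spectral decomposition and Minkowski's inequality bound the second moment of this mean by $\kappa^2(2s/k)^2\le4\kappa^2s/k$. Adding these bounds and multiplying by three proves (10).

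**The variance.** Keep the split fixed, and embed matrices indexed by $A\times B$ in $k\times k$ matrices by inserting zeros. For fixed $z$,
$$\mathbb E|\hat\Gamma_lz|^2\le|\Gamma z|^2+\mathbb E(y_B'z)^2/n'\le2\gamma^2|z|^2,$$
and the same final bound holds for $\hat V_l$. Thus $\Omega_j=\hat\Gamma_0\hat V_1\cdots\hat V_j$ satisfies the hypothesis of (10) with $\kappa^2=(2\gamma^2)^{j+1}$.

The centered $j$th trace in $H(A,B)$ equals
$$\operatorname{tr}\{(\hat\Gamma_0-\Gamma)V^j\Gamma'\}+\sum_{l=1}^j\operatorname{tr}\{\Omega_{l-1}(\hat V_l-V)V^{j-l}\Gamma'\}+\operatorname{tr}\{\Omega_j(\hat\Gamma_{M-1}-\Gamma)'\}.$$
These are at most $M$ martingale differences. Each is a centered mean of $n'$ conditionally i.i.d. terms. Before centering, the terms are
$$y_A'\Gamma V^jy_B,\qquad(\Omega_{l-1}y_B)'(\Gamma V^{j-l}y_B),\qquad y_A'\Omega_jy_B.$$
By (10), the first and last have second moments at most $15(2\gamma^2)^{j+1}\mu$. The middle one has second moment at most
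$$(2\gamma^2)^l\,\mathbb E|\Gamma V^{j-l}y_B|^2\le2^l\gamma^{2j+1}\|\Gamma\|_F^2\le2^l\gamma^{2j+2}\|\Gamma\|_1.$$
Now $\Gamma$ is an off-diagonal block of $\Pi G\Pi+(\Pi D\Pi-D)$, so $\|\Gamma\|_1\le2\mu$. The $j$th trace therefore has variance at most $15M2^M\gamma^{2j+2}\mu/n'$. By Lemma 1 and Minkowski's inequality,
$$\operatorname{sd}H(A,B)\le C\,9^M\sqrt{\mu/n}\le Cn^{-0.28}\sqrt\mu.$$

**Comparison with the errors.** The identity $|y|^2-|u|^2=|\tilde t|^2+2\tilde t'u-|Pu|^2$ gives
$$\mathbb E(|y|^2-|u|^2)^2\le3\{(1+4/k)\mathbb E|\tilde t|^2+4s/k\}\le15\mu.\tag{11}$$
Hence the untruncated estimate minus the average of $|u_b|^2$ has conditional standard deviation at most $Cn^{-0.28}\sqrt\mu$. By (7), the expectation of this bound on $\mathcal E$ is at most
$$Cn^{-0.28}(\log n)\sqrt{\Delta(a)+a}\le C\{\Delta(a)+a+n^{-0.55}\}.$$
Together with the bias bound, this proves Theorem 1. ∎

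### Sampled Items: Proof of Theorem 2

The loss is bounded, so we may take $m$ large enough that $\gamma\le1$. The block size $m'$ is at least $m/(6M)$, which gives $m'\gamma\ge1000$. Also $1/m_0\le\ell$ and $\gamma/M^2\le Ca$.

Given the latent variables of the anchors and the matrix $Y$, the other examinees have i.i.d. *labels* $(\xi_b,x_b)$. The other items have i.i.d. labels $(\eta_i,w_i)$, independent of these. Given the labels, the $W_{bi}$ are independent, with variances at most $1$ and means
$$g=f(\xi_b,\eta_i)-x_b'Y^\flat w_i.$$

**Removing the strong dimensions.** Let $\mathcal F$ be the operator with kernel $f$ between the $L^2$ spaces of the two kinds of labels. For $z\in\mathbb R^{m_0}$ and a function $h$ of the item label, define
$$\mathcal Az=x'z,\qquad\mathcal Bh=\mathbb E(wh),\qquad\mathcal B_0h=\mathbb E\{\mathbb E(w\mid\eta)h\}.$$
Then $g$ is the kernel of $\mathcal F-\mathcal AY^\flat\mathcal B$. Local independence gives $\|\mathcal B-\mathcal B_0\|^2\le1/m_0\le\ell$. Let $Y_0$ be the mean of $Y$ given the latent variables.

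We apply Lemma 2 three times.

- Given the latent variables of the anchor items, apply it to the normalized error vectors of the anchor examinees, divided by $2$. This gives $\|Y-Y_0\|\le2\sqrt\ell$.
- Given the latent variables of the anchor examinees, apply it to the vectors $w$ of the anchor items. This gives $\mathcal B\mathcal B^*\preceq2YY'+\ell$.
- Given the latent variables of the anchor items, apply it to the vectors $(f(\xi,\cdot),x)/\sqrt2$ of the anchor examinees. This gives $ZZ^*\preceq2\hat Z\hat Z^*+2\ell$, where $Zh=(\mathcal F^*h,\mathcal A^*h)$ and $\hat Zz=(\mathcal B_0^*z,Y'z)$.

Let $\mathcal E$ be the event that all three hold. Its complement has probability $O(1/m)$.

Douglas's (1966) lemma states that $S_1S_1^*\preceq S_2S_2^*$ implies $S_1=S_2S_3$ for a contraction $S_3$. On $\mathcal E$ it yields operators $U,L$ of norm at most $\sqrt2$ such that
$$\mathcal B=YU+E_1,\qquad\mathcal A=LY+E_2,\qquad\mathcal F=L\mathcal B_0+E_3,\qquad\|E_i\|\le\sqrt{2\ell}.$$
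By construction, $\|Y^\flat\|\le1/(4\sqrt\ell)$ and $\|Y-YY^\flat Y\|\le4\sqrt\ell$, while $YY^\flat$ and $Y^\flat Y$ are orthogonal projections. In particular $\|Y^\flat\mathcal B\|\le2$ and $\|\mathcal AY^\flat\|\le2$. Furthermore,
$$\begin{aligned}\mathcal AY^\flat\mathcal B-\mathcal F={}&E_2Y^\flat\mathcal B+LYY^\flat E_1+L(YY^\flat Y-Y)U\\&-LE_1+L(\mathcal B-\mathcal B_0)-E_3,\end{aligned}$$
which has norm at most $18\sqrt\ell<\sqrt\gamma$. Let $\tilde\lambda_j$ be the squared singular values of $g$. We have shown that
$$\tilde\lambda_j\le\gamma,\qquad g^2+1\le100/\gamma,\qquad\mathbb E(g^2\mid\text{either label})\le9.\tag{12}$$
The second bound uses $|x'Y^\flat w|\le1/(4\sqrt\ell)$. The third uses the bounds on $Y^\flat\mathcal B$ and $\mathcal AY^\flat$.

**The bias.** Put $s=\operatorname{rank}Y^\flat$. On $\mathcal E$, at least $s$ singular values of $Y_0$ exceed $2\sqrt\ell$, so $as\le\Delta_{Y_0'Y_0}(a)$. Apply (5) by averaging over the anchor examinees. The resulting matrix has the same nonzero eigenvalues as $m_0^{-1}\sum_{i\le m_0}f(\cdot,\eta_i)\otimes f(\cdot,\eta_i)$. A second application of (5), averaging over the anchor items, gives $\mathbb E(as\,\mathbf1_{\mathcal E})\le\Delta(a)$.

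Since $\tilde\lambda_{j+s}\le\lambda_j$, we have $\sum_j\min(\tilde\lambda_j,a)\le\Delta(a)+as$. With $\mu=\sum_j\tilde\lambda_j$, (12) now gives
$$\mathbb E(\mu\,\mathbf1_{\mathcal E})\le C\Delta(a)\log^2m.\tag{13}$$
Condition on anchors in $\mathcal E$. Then $\mathbb EW_{bi}^2=e+\mu$ and $\mathbb EH_j=\sum_l\tilde\lambda_l^{\,j}$. The bias of the untruncated estimate is therefore $\sum_lR(\tilde\lambda_l)$. By Lemma 1 it lies between $0$ and $C\{\Delta(a)+as\}$.

**The variance.** The product (3) runs around a cycle with $2j$ vertices. Suppose that two such products have the same indices exactly at a set $S$ of $t$ vertices. They are conditionally independent given the labels in $S$ and the entries on edges within $S$. Let $h_S$ be their common conditional mean. The proportion of such pairs is at most $(m')^{-t}$, so
$$\operatorname{var}H_j\le\sum_{S\ne\emptyset}(m')^{-|S|}\,\mathbb Eh_S^2.\tag{14}$$

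The set $S$ cuts the cycle into $t$ arcs of total length $2j$, and $h_S$ is a product over these arcs. An arc of length $1$ contributes an entry of $W$. An arc of length $l\ge2$ contributes the iterated kernel $g_l$, obtained by integrating out its inner labels. Put $g_1=g$ and $q_l=g_l^2+\mathbf1\{l=1\}$. Then $\mathbb Eh_S^2$ is at most the expected product of the $q_l$ over the arcs. By (12) and the Cauchy–Schwarz inequality,
$$q_l\le100\gamma^{l-2},\qquad\mathbb E(q_l\mid\text{either endpoint})\le10\gamma^{l-1},\qquad\mathbb Eg_l^2\le\gamma^{l-1}\mu.\tag{15}$$
We claim that
$$\mathbb Eh_S^2\le10^t\gamma^{2j-t-1}(\mu+\gamma).\tag{16}$$
If $t=1$, then $h_S$ is a diagonal value of $g_{2j}$. It lies in $[0,9\gamma^{j-1}]$ and has mean at most $\gamma^{j-1}\mu$, which gives (16).

If $t\ge2$, choose one arc and split its factor into $g_l^2$ and $\mathbf1\{l=1\}$. For the part $g_l^2$, bound a neighboring arc by its supremum. What remains is a path ending in the chosen arc. Integrate from the other end with the second bound of (15), and finish with the third. The result is at most $10^t\gamma^{2j-t-1}\mu$. For the part $\mathbf1\{l=1\}$, the other $t-1$ arcs already form a path, which gives at most $10^{t-1}\gamma^{2j-t}$. This proves (16).

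From (14) and (16),
$$\operatorname{var}H_j\le\Big(1+\frac{10}{m'\gamma}\Big)^{2j}\gamma^{2j-1}(\mu+\gamma)\le2^M\gamma^{2j-1}(\mu+\gamma).$$
By Lemma 1, the standard deviation of $\sum_j\beta_{j-2}H_j$ is at most $9^M\sqrt{\gamma(\mu+\gamma)}$. By (13), the expectation of this bound on $\mathcal E$ is at most
$$Cm^{-0.28}(\log m)^{3/2}\sqrt{\Delta(a)}+Cm^{-0.78}\log m\le C\{\Delta(a)+m^{-1/2}\}.$$

It remains to treat the average of the $W_{bi}^2$. The conditional mean of $W^2$ given either label is at most $10$, and $\mathbb EW^4\le1000/\gamma\le Cm$. Counting pairs that share a row, a column or both shows that this average has variance $O(1/m)$. Theorem 2 follows. ∎

### Lower Bounds: Proof of Theorem 3

The upper bounds follow from Theorems 1 and 2. Indeed $\Delta(a)\le ra$ on $\mathcal P_r$, and $\mathbb E|\bar e-e|\le Cn^{-1/2}$ for fixed items. The logarithm is bounded and Lipschitz on $[v_0/2,4]$.

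For the lower bounds, we construct two priors on $\mathcal P_r$ with the following properties.

- All values of $\theta$ under one prior exceed all values under the other by a constant multiple of $\mathcal R$.
- The two resulting laws of the data are within $1/4$ in total variation.

Any estimator then errs by at least half the gap, with probability at least $3/8$, under one of the priors. This gives (a). Fixing the model of one group gives (b). For (c), assign the two priors to the two groups in both orders. One order satisfies the null hypothesis and the other the alternative, and the two data laws are within $1/2$.

It suffices to treat the largest term of $\mathcal R$. In the fixed design, write $m=n$ for the rest of this proof. All constructions have the form
$$X_{bi}=(\zeta_b+Z_{bi})/2,$$
where the $\zeta_b$ are latent fair signs, independent of the array $Z$. The entries of $Z$ lie in $\{-1,0,1\}$.

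**The term $m^{-1/2}$.** Let $Z_{bi}$ be an independent fair error sign times a latent Bernoulli($q$) variable of the examinee. In the sampled design with $k<n$, attach the Bernoulli variable to the item instead. The dimension is $1$ and $e=q/4$. We have $v=(1+q/k)/4$ for fixed items and $v=1/4$ for sampled items.

Take $q=3/4$ and $q=3/4+1/(8\sqrt m)$. The Kullback–Leibler divergence is at most $1/12$, so the total variation distance is below $1/4$. The values of $\theta$ differ by at least $1/(16\sqrt m)$.

**The term $r/k$ for fixed items.** Let all $Z_{bi}$ be independent fair signs. In the first model they are errors. In the second, the first $h=\min(r-1,\lfloor k/2\rfloor)$ of them are part of the latent variable. Both models belong to $\mathcal P_r$ and have the same data law. Their values of $\theta$ differ by at least $h/k\ge\min\{r/(2k),1/3\}$.

**The term $r/(m\log m)$.** In view of the first two cases, we may assume that $m$ is large and $r\ge\sqrt m\log m$. For fixed items we may also assume $k\ge m\log m$. The limits below are uniform under these conditions as $m\to\infty$.

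Put $J=\lceil2\log m\rceil$ and
$$p_*=\frac J{30m},\qquad\delta=\min\Big\{\frac1{16},\frac{rp_*}{16J^2}\Big\}.$$
Thus $\delta$ is of order $\min\{1,r/(m\log m)\}$, and it is at least a constant times $m^{-1/2}$.

Map the $J$ extremal points of $T_{J-1}$ affinely from $[-1,1]$ to $[J^{-2},1]$. Lagrange extrapolation from these points to zero defines a signed measure $\omega$ with $\int h\,d\omega=h(0)$ for all polynomials $h$ of degree below $J$. Its weights alternate in sign, as do the values of the Chebyshev polynomial. Its total variation is therefore
$$T_{J-1}\Big(\frac{J^2+1}{J^2-1}\Big)=\cosh\Big\{(J-1)\log\frac{J+1}{J-1}\Big\}\le\cosh2<4.$$
Let $\omega_\pm$ be the positive and negative parts of $\omega$. Let $\nu_\pm$ be the image of $\delta\,\omega_\pm(dx)/(p_*x)$ under $x\mapsto p=p_*x$. The two measures have combined mass at most $4\delta J^2/p_*\le r/4$, and
$$\int p\,d\nu_\pm\le4\delta,\qquad\int p\,d(\nu_+-\nu_-)=\delta,\qquad\int p^j\,d(\nu_+-\nu_-)=0\quad(2\le j\le J).\tag{17}$$

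For each prior, draw weights $p_1,p_2,\dots$ from a Poisson process with intensity $\nu_\pm$. Put $d_\pm=1-\int p\,d\nu_\pm\ge3/4$ and $p_{\rm tot}=d_\pm+\sum_jp_j$. Each row of $Z$ is of one of two kinds.

- With probability $d_\pm/p_{\rm tot}$ it is a *guessing row* of independent fair error signs.
- With probability $p_j/p_{\rm tot}$ it belongs to class $j$. It then equals $(\chi_b\sigma_{ji})_i$ without error, where $\chi_b$ is a latent fair sign of the row.

The $\sigma_{ji}$ are independent fair signs. For fixed items they are drawn once, as part of the prior. For sampled items they belong to the latent variable of column $i$. Rows are examinees, except in the sampled design with $k<n$, where we transpose $Z$ and let rows be items. In every case $m$ rows are observed.

The dimension is at most one plus the number of classes, and hence at most $r$ with probability tending to one. We have $e=d_\pm/(4p_{\rm tot})$, where $p_{\rm tot}$ has mean $1$ and variance at most $4p_*\delta=o(\delta^2)$. For sampled items $v=1/4$. For fixed items $v-1/4$ is nonnegative and has prior mean $1/(4k)=o(\delta)$. With probability tending to one, the model therefore belongs to $\mathcal P_r$ and satisfies $|\theta-\log d_\pm|\le\delta/4$. Since $\log d_--\log d_+\ge\delta$, conditioning on this event gives the required gap. It changes the data laws by $o(1)$.

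It remains to compare the data laws before this conditioning. Draw a Poisson number of rows with mean $2mp_{\rm tot}$. With probability tending to one there are at least $m$ rows, and the first $m$ form the original sample. So it suffices to compare the Poisson samples.

For $l\ge2$, let $F_l$ count the classes seen exactly $l$ times. Let $F_1$ count the guessing rows together with the classes seen once. After averaging over the $\sigma_{ji}$, a class seen once gives an independent uniform sign vector, exactly as a guessing row does. Hence the law of the sample given $(F_l)_{l\ge1}$ is the same under both priors.

By Poisson marking, the $F_l$ are independent Poisson variables. With $z=2mp$, their means are
$$2m+\int z\{\exp(-z)-1\}\,d\nu_\pm\quad(l=1),\qquad\int\exp(-z)\frac{z^l}{l!}\,d\nu_\pm\quad(l\ge2).$$
The power series of these integrands have no constant or linear terms. The absolute values of their coefficients of $z^j$ sum over $l$ to at most $2^j/j!$. The total variation distance between two products of Poisson laws is at most the sum of the absolute differences of the means. By (17), it is at most
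$$\frac{4\delta J^2}{p_*}\sum_{j>J}\frac{(4mp_*)^j}{j!}\le CmJ\sum_{j>J}\exp(-j)\le\frac{CJ}m\to0,$$
where we used $4mp_*\le J\exp(-2)$. This completes the proof. ∎

### Permutation Distribution: Proof of Theorem 4

In each group, Theorem 1 and (4) give $\hat e=\bar e+o_P(N^{-1/2})$. Also, $\hat v$ is the average of $(\bar X_b-\mathbb E\bar X_b)^2$ up to $O_P(1/N)$. Expanding the logarithm yields
$$\hat\theta_g-\theta_g=\frac1{n_g}\sum_b\varphi_b+o_P(N^{-1/2}),\qquad\hat\sigma_g^2=\operatorname{var}(\varphi)+o_P(1).\tag{18}$$
For the second statement, (7) and (11) show that the average of $(|y_b|^2-|u_b|^2)^2$ tends to zero in probability. The $\varphi_b$ are centered and uniformly bounded, so Lindeberg's theorem proves (a).

For (b), treat the group label as part of the latent variable of the mixture. The mixture is locally independent and has $e,v\ge v_0$. In the variational formula preceding (5), project onto the sum of the two optimal subspaces. This shows that the mixture has $\Delta\le\Delta_1+\Delta_2$. As $a_1$ and $a_2$ are of the same order, (18) holds for i.i.d. samples of sizes $n_1$ and $n_2$ from the mixture, with its own function $\bar\varphi$.

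Now permute the pooled sample uniformly. A permuted group of size $n_g$ differs from an i.i.d. mixture sample only in the number $j$ of members from population 1. This number is hypergeometric in the first case and binomial in the second. The likelihood ratio is
$$\frac{\Pr\{\operatorname{Bin}(N-n_g,n_1/N)=n_1-j\}}{\Pr\{\operatorname{Bin}(N,n_1/N)=n_1\}},$$
which is bounded uniformly in $j$ by Stirling's formula. Hence (18) holds for both permuted groups, with the parameters of the mixture.

Up to $o_P(1)$, the permuted statistic is therefore $\sqrt{n_1n_2/N}$ times the difference of the two permuted means of $\bar\varphi$, divided by $\operatorname{var}(\bar\varphi)^{1/2}$. The pooled values of $\bar\varphi$ are bounded, and their empirical variance is $\operatorname{var}(\bar\varphi)+o_P(1)$. Given these values, the leading term is asymptotically standard normal by the central limit theorem for sampling without replacement (Hájek, 1960). By Markov's inequality, the remainder is also negligible conditionally on the sample and the item splits. This proves (b). ∎

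## References

Bai, J., & Li, K. (2012). Statistical analysis of factor models of high dimension. *Annals of Statistics, 40*, 436–465.

Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. *Annals of Statistics, 43*, 177–214.

Chiu, J., & Demanet, L. (2013). Sublinear randomized algorithms for skeleton decompositions. *SIAM Journal on Matrix Analysis and Applications, 34*, 1361–1383.

Chun, C., Chung, S., & Lee, D. D. (2024). Estimating the spectral moments of the kernel integral operator from finite sample matrices. arXiv:2410.17998.

Chung, E., & Romano, J. P. (2013). Exact and asymptotically robust permutation tests. *Annals of Statistics, 41*, 484–507.

Cronbach, L. J. (1951). Coefficient alpha and the internal structure of tests. *Psychometrika, 16*, 297–334.

Cronbach, L. J., Rajaratnam, N., & Gleser, G. C. (1963). Theory of generalizability: A liberalization of reliability theory. *British Journal of Statistical Psychology, 16*, 137–163.

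Douglas, R. G. (1966). On majorization, factorization, and range inclusion of operators on Hilbert space. *Proceedings of the American Mathematical Society, 17*, 413–415.

Guttman, L. (1945). A basis for analyzing test-retest reliability. *Psychometrika, 10*, 255–282.

Guttman, L. (1956). "Best possible" systematic estimates of communalities. *Psychometrika, 21*, 273–285.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences, 5*, 361–374.

Jackson, P. H., & Agunwamba, C. C. (1977). Lower bounds for the reliability of the total score on a test composed of non-homogeneous items: I. Algebraic lower bounds. *Psychometrika, 42*, 567–578.

Janssen, A. (1997). Studentized permutation tests for non-i.i.d. hypotheses and the generalized Behrens–Fisher problem. *Statistics & Probability Letters, 36*, 9–21.

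Kong, W., & Valiant, G. (2017). Spectrum estimation from samples. *Annals of Statistics, 45*, 2218–2247.

Kong, W., & Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Lord, F. M., & Novick, M. R. (1968). *Statistical Theories of Mental Test Scores*. Addison-Wesley.

Orlitsky, A., Suresh, A. T., & Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences, 113*, 13283–13288.

Owen, A. B., & Perry, P. O. (2009). Bi-cross-validation of the SVD and the nonnegative matrix factorization. *Annals of Applied Statistics, 3*, 564–594.

Passemier, D., Li, Z., & Yao, J. (2017). On estimation of the noise variance in high dimensional probabilistic principal component analysis. *Journal of the Royal Statistical Society B, 79*, 51–67.

Pauly, M., Umlauft, M., & Ünlü, A. (2016). Resampling-based inference methods for comparing two coefficient alpha. arXiv:1602.03727.

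Shapiro, A., & Ten Berge, J. M. F. (2000). The asymptotic bias of minimum trace factor analysis, with applications to the greatest lower bound to reliability. *Psychometrika, 65*, 413–425.

Sijtsma, K. (2009). On the use, the misuse, and the very limited usefulness of Cronbach's alpha. *Psychometrika, 74*, 107–120.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning, 8*, 1–230.

Valiant, G., & Valiant, P. (2011). Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *Proceedings of the 43rd ACM Symposium on Theory of Computing*, 685–694.

Wu, Y., & Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics, 47*, 857–883.

Zhang, A. R., Cai, T. T., & Wu, Y. (2022). Heteroskedastic PCA: Algorithm, optimality, and applications. *Annals of Statistics, 50*, 53–80.
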